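# ON THE DIMENSION LIMIT OF MARGINAL INTEGRATION IN ADDITIVE REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For additive regression with twice continuously differentiable components and a Lipschitz design density, Lee (2004) proved that local linear marginal integration has the univariate rate $n^{-2/5}$ when the dimension $d$ is at most four. We determine the true limit. Among bandwidths of the order of negative powers of $n$ with $nh_1\cdots h_d\to\infty$, some choice gives this rate uniformly over the model if and only if $d\le6$. For kernels satisfying a moment condition, the Epanechnikov kernel included, we find the best rate for every dimension and every Hölder smoothness of the design. The limit rises to seven for twice differentiable designs and never exceeds seven. We then repeat the method on partial residuals. With no extra smoothness, $k$ passes reach every $d\le2k+4$. This bound is sharp when the passes share their bandwidths, the bandwidth in the direction of interest has order $n^{-1/5}$, and the weight function vanishes near the boundary. All results are proved for local polynomials of any odd order.

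*AMS 2000 subject classifications.* Primary 62G08; Secondary 62G20.
*Keywords.* Marginal integration, curse of dimensionality, oversmoothing, saturation, twicing.

## 1. INTRODUCTION

Let $(\boldsymbol X_i,Y_i)$, $1\le i\le n$, be a random sample from the additive model
$$Y=m_0+m_1(X_1)+\cdots+m_d(X_d)+\varepsilon,\qquad E(\varepsilon|\boldsymbol X)=0,\tag{1.1}$$
where $d\ge2$ and $E\,m_j(X_j)=0$. Marginal integration (Linton and Nielsen, 1995) estimates $m_j$ by fitting a $d$-dimensional pilot smoother and integrating out the other variables.

Smooth backfitting (Mammen *et al.*, 1999) and the two-stage method of Horowitz and Mammen (2004) estimate twice differentiable components at the rate $n^{-2/5}$ in every dimension. Marginal integration has the merit of estimating a marginal effect even when (1.1) fails, but it is sensitive to the dimension. Fan *et al.* (1998), Severance-Lossin and Sperlich (1999), Kong *et al.* (2010) and Boente and Martínez (2017) handle large $d$ by assuming more derivatives as $d$ grows. As Horowitz and Mammen (2004) point out, the conditions of Fan *et al.* (1998) call for more than two derivatives once $d\ge5$. Hengartner and Sperlich (2005) reach large $d$ with a different pilot, normalized internally by an estimate of the design density. They oversmooth the directions that are integrated out, and we borrow this idea.

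For the ordinary local linear pilot, Lee (2004) obtained the rate $n^{-2/5}$ for $d\le4$, and for pilots of odd order $p$ the corresponding rate for $d\le2p+2$. Lee also observed that, after centering, the leading bias does not involve the other components. This suggests that their bandwidths could be larger than $n^{-1/5}$. The remainder in Lee's expansion is too coarse to tell, and we know of no lower bound for the estimator. How many dimensions can it really afford?

In this paper we answer that question, in the worst-case sense and for the bandwidths admitted by Lee (2004). Centering removes the ordinary smoothing bias of the other components exactly, and two smaller biases remain. One comes from the variation of the design density within a window. The other comes from the finite number of observations in a window, and is akin to the nonlinearity bias of Cattaneo *et al.* (2013). Their balance puts the limit at six for Lipschitz designs, and at seven for smooth designs and the usual kernels.

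We also show that each repetition of the method on partial residuals adds two dimensions. Thus a fixed number of passes handles any $d$, with two derivatives and a Lipschitz design, and the estimator still targets the marginal effect without additivity. Refitting residuals goes back to twicing (Tukey, 1977) and backfitting (Buja *et al.*, 1989). Linton (1997) followed marginal integration by one univariate backfitting step to reduce its variance. Our passes use the marginal integration smoother itself and act on the bias.

## 2. DIMENSION LIMITS WITH THE LOCAL LINEAR SMOOTHER

Let $\widetilde m(\boldsymbol x)$ be the local linear estimator with product kernel $\mathbf K(\boldsymbol u)=\prod_aK(u_a)$ and bandwidths $\boldsymbol h=(h_1,\dots,h_d)$. Let $q$ be a weight function. Write $q_r$ for its $r$th marginal, and $q_{-j}$ for its integral over the $j$th coordinate. Fix $j$, write $\boldsymbol x=(t,\boldsymbol x_{-j})$, and define
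$$\widehat\alpha_j(t)=\int\widetilde m(\boldsymbol x)q_{-j}(\boldsymbol x_{-j})\,d\boldsymbol x_{-j},\qquad \widehat m_j(t)=\widehat\alpha_j(t)-n^{-1}\sum_{i=1}^n\widehat\alpha_j(X_{ij}).\tag{2.1}$$
The bandwidths may depend on $j$. Put
$$h=h_j,\qquad g=\max_{r\ne j}h_r,\qquad N=nh_1\cdots h_d,$$
so that $N$ is the order of the number of observations in a window. Throughout, we assume the following about the estimator.

(A1) $K$ is a symmetric probability density, Lipschitz on $\mathbb R$ and supported in $[-1,1]$.

(A2) $q$ is continuous on $[0,1]^d$, vanishes outside it, and integrates to one.

(A3) $h_a\asymp n^{-\gamma_a}$, where $\gamma_a>0$ and $\gamma_1+\cdots+\gamma_d<1$.

Under (A3), all local fits are nonsingular with probability tending to one, so conventions for singular fits do not matter. Fix $L>1$. For $\beta>0$, let $\mathcal P(\beta)$ be the class of laws that satisfy (1.1) and the next three conditions.

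(A4) $\boldsymbol X$ has a density $f$ on $[0,1]^d$ with $L^{-1}\le f\le L$. Its derivatives up to order $\lceil\beta\rceil-1$ are bounded by $L$, and those of that order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

(A5) Each $m_r$ and its first two derivatives are continuous and bounded by $L$.

(A6) $E(|\varepsilon|^3\,|\boldsymbol X)\le L$.

For $\beta=1$ this is the setting of Lee (2004), with a common kernel, uniform constants and a third moment. We say that $\widehat m_j$ *attains the rate* $\epsilon_n$ on $\mathcal P(\beta)$ if $\widehat m_j(t_n)-m_j(t_n)=O_p(\epsilon_n)$ along every sequence of laws in $\mathcal P(\beta)$ and every sequence $t_n\in[0,1]$.

Let $\beta_*=\min(\beta,2)$, $\mu_2=\int u^2K$ and
$$\kappa=\int\mathbf K(\boldsymbol u)^2\,(1+|\boldsymbol u|^2/\mu_2)\,(u_1^2-\mu_2)\,d\boldsymbol u .$$
For $K(u)\propto(1-u^2)_+^a$ with $a\ge1$, direct calculation gives
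$$\kappa=\frac{(\int K^2)^d}{4a+3}\Big\{\frac{2a+4}{4a+5}-\frac{2a}{2a+3}-\frac{2a(d-1)}{4a+3}\Big\}.$$
The expression in braces is at most $\frac23-\frac25-\frac27<0$. Hence $\kappa\neq0$ for the Epanechnikov, biweight and triweight kernels.

**THEOREM 2.1.** *The estimator $\widehat m_j$ attains on $\mathcal P(\beta)$ the rate*
$$\rho_n=(nh)^{-1/2}+h^2+g^{2+\beta_*}+g^2/N .$$
*If $\kappa\ne0$, every attained rate $\epsilon_n$ satisfies $\rho_n=O(\epsilon_n)$. If $\beta\le2$, then for every kernel the sum of the first three terms is $O(\epsilon_n)$.*

**COROLLARY 2.1.** *(i) For every kernel, some bandwidths satisfying (A3) give the rate $n^{-2/5}$ on $\mathcal P(1)$ if and only if $d\le6$.*

*(ii) If $\kappa\ne0$, the best rate on $\mathcal P(\beta)$ under (A3) is $n^{-\tau}$, where*
$$\tau=\min\Big\{\frac25,\ \frac{4+2\beta_*}{2d+3\beta_*}\Big\}.$$
*In particular, $n^{-2/5}$ is attainable if and only if $d\le5+\min(\beta,2)$.*

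For $\beta>2$ our counterexamples are infinitely smooth laws that do not vary with $n$. We leave the exact rate open when $\kappa=0$.

The gain over Lee's bound requires a separate pilot for each component. A single pilot would need all $h_a\asymp n^{-1/5}$, and (A3) would then force $d\le4$.

Next we give the limit distribution. Let $\sigma^2(\boldsymbol x)=\mathrm{Var}(Y|\boldsymbol X=\boldsymbol x)$, and write $\phi^c=\phi-E\phi(X_j)$ for a function $\phi$ on $[0,1]$. Define
$$b_j(t)=\frac{\mu_2}2m_j''(t),\qquad c_j(t)=-\frac\kappa2\int\sum_{r\ne j}m_r''(x_r)\frac{q_{-j}(\boldsymbol x_{-j})}{f(\boldsymbol x)}\,d\boldsymbol x_{-j},$$
$$V_j(t)=\int K^2\int\frac{\sigma^2(\boldsymbol x)q_{-j}^2(\boldsymbol x_{-j})}{f(\boldsymbol x)}\,d\boldsymbol x_{-j}.$$

**THEOREM 2.2.** *Fix $t\in(0,1)$ and a law in $\mathcal P(1)$ with continuous $\sigma^2$. Suppose that $h\asymp n^{-1/5}$, that $h_r=g$ for $r\ne j$, and that $g^3+g^2/N=O(h^2)$. Then*
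$$(nh)^{1/2}\big\{\widehat m_j(t)-m_j(t)-h^2b_j^c(t)-(g^2/N)\,c_j^c(t)\big\}\xrightarrow{d}\mathcal N(0,V_j(t)).\tag{2.2}$$

For $d\le5$, the choice $g\asymp n^{-4/(5d)}$ makes the term in $c_j$ negligible and recovers Lee's limit law. For $d=6$ the conditions force $g\asymp n^{-2/15}$, and $g^2/N$ has the same order as $h^2$. The other components then return to the leading bias, and they can do so even when the covariates are independent.

Now we repeat the method. For each $j$, use bandwidth $h$ in direction $j$ and $g$ in all other directions. Put $\widehat m_j^{[0]}=0$, and let $\widehat m_j^{[k]}$ be the estimator (2.1) computed from the responses
$$Y_i-\sum_{r\ne j}\widehat m_r^{[k-1]}(X_{ir}),\qquad 1\le i\le n .\tag{2.3}$$
Thus $\widehat m^{[1]}_j=\widehat m_j$. Every pass uses the whole sample and the same bandwidths. Let $\alpha_j(t)=\int E(Y|\boldsymbol X=\boldsymbol x)q_{-j}(\boldsymbol x_{-j})d\boldsymbol x_{-j}$ be the marginal effect.

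**THEOREM 2.3.** *Let $d\ge6$ and $h\asymp n^{-1/5}$, and fix $k\ge1$.*

*(i) If $g\asymp n^{-4/(5d)}$, then $\widehat m_j^{[k]}$ attains on $\mathcal P(1)$ the rate $h^2+g^{2+k}$, which is $n^{-2/5}$ when $d\le2k+4$. If $d<2k+4$, then for a law and a point as in Theorem 2.2 it satisfies (2.2) with the term in $c_j$ deleted.*

*(ii) If $d>2k+4$ and $q$ vanishes near the boundary of $[0,1]^d$, then no $g$ satisfying (A3) gives the rate $n^{-2/5}$ on $\mathcal P(1)$.*

*(iii) Take $g$ as in (i), and fix a law satisfying (A4) with $\beta=1$ and (A6). If its regression function is continuous, whether additive or not, then $\widehat m_j^{[k]}(t)\to\alpha_j^c(t)$ in probability for each $t$.*

## 3. DIMENSION LIMITS WITH THE LOCAL POLYNOMIAL SMOOTHER

Let the pilot now be the local polynomial estimator of odd total degree $p$, and put $s=p+1$. In the definition of $\mathcal P(\beta)$ we replace (A5) by

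(A5′) Each $m_r$ and its first $s$ derivatives are continuous and bounded by $L$.

Let $\pi_l$ be the monic orthogonal polynomials for the weight $K$. By symmetry and the simplicity of their zeros, $\pi_l(0)\ne0$ exactly when $l$ is even. The equivalent kernel is
$$K^*(u)=K(u)\sum_{l\le p}\frac{\pi_l(0)\pi_l(u)}{\int K\pi_l^2}.$$
The polynomial factor has degree exactly $p-1$. Consequently
$$\int K^*=1,\qquad \int u^sK^*=-\pi_s(0)\ne0,\qquad \int u^2\pi_sK^*\ne0.\tag{3.1}$$

Let $\boldsymbol z(\boldsymbol u)$ list the monomials of degree at most $p$, starting with $1$. With $M=\int\mathbf K\boldsymbol z\boldsymbol z^T$, define
$$\kappa=\int\mathbf K^2\,(\boldsymbol e_1^TM^{-1}\boldsymbol z)\,(\boldsymbol z^TM^{-1}\boldsymbol z)\,\pi_s(u_1)\,d\boldsymbol u .$$
For $p=1$ this is the constant of Section 2.

**THEOREM 3.1.** *Theorem 2.1 holds with*
$$\rho_n=(nh)^{-1/2}+h^s+g^{s+\beta_*}+g^s/N.$$

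**COROLLARY 3.1.** *(i) For every kernel, the rate $n^{-s/(2s+1)}$ is attainable on $\mathcal P(1)$ under (A3) if and only if $d\le2p+4$.*

*(ii) If $\kappa\neq0$, the best rate on $\mathcal P(\beta)$ under (A3) is $n^{-\tau}$, where*
$$\frac1\tau=\frac1s+\max\Big\{2,\ \frac{d-1+\beta_*}{s+\beta_*}\Big\}.$$
*It equals $n^{-s/(2s+1)}$ if and only if $d\le2p+3+\beta_*$.*

Redefine
$$b_j(t)=-\frac{\pi_s(0)}{s!}m_j^{(s)}(t),\qquad c_j(t)=-\frac\kappa{s!}\int\sum_{r\ne j}m_r^{(s)}(x_r)\frac{q_{-j}(\boldsymbol x_{-j})}{f(\boldsymbol x)}\,d\boldsymbol x_{-j},$$
and replace $K$ by $K^*$ in $V_j$.

**THEOREM 3.2.** *Fix $t\in(0,1)$ and a law in $\mathcal P(1)$ with continuous $\sigma^2$. Suppose that $h\asymp n^{-1/(2s+1)}$, that $h_r=g$ for $r\ne j$, and that $g^{s+1}+g^s/N=O(h^s)$. Then*
$$(nh)^{1/2}\big\{\widehat m_j(t)-m_j(t)-h^sb_j^c(t)-(g^s/N)\,c_j^c(t)\big\}\xrightarrow{d}\mathcal N(0,V_j(t)).\tag{3.2}$$

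**THEOREM 3.3.** *Let $d\ge2s+2$ and $h\asymp n^{-1/(2s+1)}$, and fix $k\ge1$.*

*(i) If $g\asymp(nh)^{-1/d}$, then $\widehat m_j^{[k]}$ attains on $\mathcal P(1)$ the rate $h^s+g^{s+k}$, which is $n^{-s/(2s+1)}$ when $d\le2(s+k)$. If $d<2(s+k)$, then for a law and a point as in Theorem 3.2 it satisfies (3.2) with the term in $c_j$ deleted.*

*(ii) If $d>2(s+k)$ and $q$ vanishes near the boundary of $[0,1]^d$, then no $g$ satisfying (A3) gives the rate $n^{-s/(2s+1)}$ on $\mathcal P(1)$.*

*(iii) With $g$ as in (i), the statement of Theorem 2.3(iii) holds.*

## 4. PROOFS

Section 2 is the case $p=1$, so we prove the results of Section 3. Bounds are uniform over $\mathcal P(\beta)$ unless a law is fixed. We write $\|\cdot\|$ for the supremum norm, $\mathrm{Lip}$ for the Lipschitz constant, and $\mathrm{osc}\,\phi=\sup\phi-\inf\phi$. We abbreviate $q_{-j}(\boldsymbol x_{-j})d\boldsymbol x_{-j}$ to $dQ$, and put $\bar h=\max(h,g)$. Products and quotients of vectors are taken coordinatewise.

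### 4.1. Preliminaries

Integrals in $\boldsymbol u$ run over the box $\{\boldsymbol u:\boldsymbol x+\boldsymbol h\boldsymbol u\in[0,1]^d\}$. Put
$$M_x=\int\mathbf K\boldsymbol z\boldsymbol z^T,\qquad P_x=\boldsymbol e_1^TM_x^{-1}\boldsymbol z,\qquad \ell_x=\boldsymbol z^TM_x^{-1}\boldsymbol z .$$
The box contains an orthant of $[-1,1]^d$, so $M_x$ and $M_x^{-1}$ are uniformly bounded.

Call $x_r$ *interior* if $h_r\le x_r\le1-h_r$. In that case $P_x$ is even in $u_r$, and so has degree at most $p-1$ in $u_r$. Moreover, integrating $\mathbf KP_x$ over the other coordinates gives $K^*(u_r)$. Indeed, both are $K$ times a polynomial of degree at most $p$, and both reproduce the value at zero of such polynomials.

Let $\boldsymbol U_i=(\boldsymbol X_i-\boldsymbol x)/\boldsymbol h$ and $\widehat M=N^{-1}\sum_i(\mathbf K\boldsymbol z\boldsymbol z^T)(\boldsymbol U_i)$. Then $\widehat\alpha_j(t)=\sum_iw_i(t)Y_i$, where
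$$w_i(t)=\int W_i(\boldsymbol x)\,dQ,\qquad W_i(\boldsymbol x)=N^{-1}\boldsymbol e_1^T\widehat M^{-1}\boldsymbol z(\boldsymbol U_i)\mathbf K(\boldsymbol U_i).$$
By (A3), $N$ grows like a power of $n$. Bernstein's inequality on a fine grid therefore gives events $\Omega_n$, of probability tending to one, with two properties.

- For every monomial $R$ of degree at most $2s$, $N^{-1}\sum_i(\mathbf KR)(\boldsymbol U_i)=f(\boldsymbol x)\int\mathbf KR+o(1)$ uniformly in $\boldsymbol x$.
- Every box with sides $4h_a$ contains at most $CN$ observations. Hence every slab $|X_{ij}-t|\le2h$ contains at most $Cnh$.

On $\Omega_n$, the weights $W_i$ reproduce polynomials of degree $p$. They are bounded by $C/N$, and are Lipschitz in $t$ with constant $C/(Nh)$. Each vanishes outside a set of $\boldsymbol x_{-j}$ of volume $CN/(nh)$. Thus $\sum_iw_i=1$ and, for $|t-t'|\le h$,
$$|w_i(t)|+h\frac{|w_i(t)-w_i(t')|}{|t-t'|}\le\frac C{nh}1\{|X_{ij}-t|\le2h\}.\tag{4.1}$$

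For $r\ne j$ and a bounded function $v(y,x_r)$, define
$$A[v](t)=\int\sum_iW_i(\boldsymbol x)\,v(X_{ir},x_r)\,dQ .$$
A function of one variable is read as a function of $y$. On $\Omega_n$,
$$\|A[v]\|+h\,\mathrm{Lip}\,A[v]\le C\|v\|.\tag{4.2}$$

Let $\Pi$ be the orthogonal projection onto polynomials of degree at most $p$, for the weight $K$ restricted to $\{u:x_r+h_ru\in[0,1]\}$. It depends on $x_r$ but not on $t$. Put $v_x(u)=v(x_r+h_ru,x_r)$ and $e_x=v_x-\Pi v_x$. Since the kernel is a product and the domain is a box, integrating over $u_r$ first gives
$$\int\mathbf K(\boldsymbol u)R(\boldsymbol u)e_x(u_r)\,d\boldsymbol u=0\quad\text{for every polynomial $R$ of degree at most $p$ in $u_r$.}\tag{4.3}$$

Define $v_r$ by $(v_r)_x=h_r^{-s}(I-\Pi)\,m_r(x_r+h_r\cdot)$ for $|u|\le1$, and by zero elsewhere. Taylor's theorem gives $\|v_r\|\le C\|m_r^{(s)}\|$. For a fixed $m_r$, uniformly over interior $x_r$,
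$$(v_r)_x(u)=m_r^{(s)}(x_r)\pi_s(u)/s!+o(1).\tag{4.4}$$
The polynomial part of $m_r$ is reproduced exactly, and its value at zero does not depend on $t$. Hence $A[m_r]=\text{const}+h_r^sA[v_r]$ on $\Omega_n$. Writing $\mathcal C\phi=\phi-n^{-1}\sum_i\phi(X_{ij})$, we obtain
$$\widehat m_j-m_j=\zeta_j+\sum_{r\ne j}h_r^s\,\mathcal CA[v_r],\qquad \zeta_j=\mathcal C\sum_iw_i\{\varepsilon_i+m_j(X_{ij})\}-m_j .\tag{4.5}$$

To take expectations we truncate the matrix inverse. For $\|v\|\le1$, put
$$\xi_i=(n/N)\,\mathbf K(\boldsymbol U_i)\big(\boldsymbol z\boldsymbol z^T(\boldsymbol U_i),\ \boldsymbol z(\boldsymbol U_i)v(X_{ir},x_r)\big),$$
and write $\bar\xi=n^{-1}\sum_i\xi_i=(\widehat M,\widehat T)$ and $\boldsymbol\mu=E\bar\xi=(\mu_M,\mu_T)$.

Choose a smooth, compactly supported function $\Psi$ with $\Psi(H)=\boldsymbol e_1^TH^{-1}$ for symmetric $H$ with eigenvalues in $[C^{-1},C]$. Take $C$ so large that this covers a neighbourhood of every $\mu_M$, and covers $\widehat M$ on $\Omega_n$. Since $|\widehat T|\le C\widehat M_{11}$, the vector $\widehat T$ is bounded wherever $\Psi(\widehat M)\neq0$. So $\Psi(\widehat M)\widehat T=\Phi(\bar\xi)$ for a fixed smooth, compactly supported $\Phi$ that equals $\boldsymbol e_1^TH^{-1}T$ near $\boldsymbol\mu$. Set
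$$\widetilde A[v]=\int\Psi(\widehat M)\widehat T\,dQ,\qquad \bar A[v]=E\widetilde A[v].$$
Both operators are linear in $v$ and bounded by $C\|v\|$, and $\widetilde A=A$ on $\Omega_n$. Finally, put
$$a_0(v)=\int(\Pi v_x)(0)\,dQ,\qquad D[v](t)=\int\Phi(\boldsymbol\mu)\,dQ-a_0(v),\qquad \delta_x(\boldsymbol u)=\frac{f(\boldsymbol x+\boldsymbol h\boldsymbol u)}{f(\boldsymbol x)}-1 .$$
The number $a_0(v)$ does not depend on $t$. We write $\|\delta\|$ for the supremum of $|\delta_x(\boldsymbol u)|$ over $\boldsymbol x$ and $\boldsymbol u\in[-1,1]^d$.

### 4.2. Three lemmas

**LEMMA 4.1.** *The following hold uniformly in $t$ and in $\|v\|\le1$.*

*(a) $\bar A[v]=a_0(v)+D[v]+O(1/N)$. If $\Pi v_x=0$ for all $\boldsymbol x$, the remainder equals*
$$-\frac1N\int\frac1{f(\boldsymbol x)}\int\mathbf K^2P_x\ell_x\,v_x(u_r)\,d\boldsymbol u\,dQ+o(1/N).$$

*(b) $D[v]=\iint\mathbf KP_x\,e_x(u_r)\,\delta_x\,d\boldsymbol u\,dQ+O(\|v\|\|\delta\|^2)$, and $\|D[v]\|\le C\bar h^{\beta_*}$. If $f$ depends only on $x_j$, then $D[v]=0$.*

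*(c) For interior $t$, $\bar A[v](t)=\mathrm{const}+D[v](t)+O(\|f-1\|N^{-1/2})$.*

*Proof.* (a) We have $|\xi_i|\le Cn/N$ and $P(\xi_i\ne0)\le CN/n$. Hence $E|\bar\xi-\boldsymbol\mu|^2\le C/N$, and Rosenthal's inequality gives $E|\bar\xi-\boldsymbol\mu|^3\le CN^{-3/2}$. Taylor's theorem for $\Phi$ yields the first claim.

If $\Pi v_x=0$, then $\mu_T=o(1)$ by (4.3). The expected quadratic term is therefore
$$-\boldsymbol e_1^T\mu_M^{-1}E\{(\widehat M-\mu_M)\mu_M^{-1}(\widehat T-\mu_T)\}+o(1/N).$$
By independence only the diagonal terms of the double sum contribute. Substituting $\mu_M=f(\boldsymbol x)M_x+o(1)$ gives the second claim.

(b) Split $v_x=\Pi v_x+e_x$. The first part is reproduced, and (4.3) applies to the second. Thus
$$\Phi(\boldsymbol\mu)=(\Pi v_x)(0)+\boldsymbol e_1^T\{M_x+O(\|\delta\|)\}^{-1}\int\mathbf K\boldsymbol z\,e_x\delta_x\,d\boldsymbol u ,$$
which proves the expansion. If $\delta_x$ depends only on $u_j$, the last integral vanishes on integrating over $u_r$.

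The bound on $D$ is immediate for $\beta\le1$. For $\beta>1$, $\delta_x$ is a linear function of $\boldsymbol u$ plus $O(\bar h^{\beta_*})$. When $x_r$ is interior, $P_x$ times a linear function has degree at most $p$ in $u_r$, so the linear part contributes zero by (4.3). The remaining $x_r$ have measure $2h_r$ and contribute $O(\bar h^2)$.

(c) Let $E_\nu$ and $\boldsymbol\mu_\nu$ refer to the density $1+\nu(f-1)$, $0\le\nu\le1$. Let $\bar\xi'=\bar\xi-\xi_1/n$, and let $\xi(\boldsymbol y)$ be the value of $\xi_1$ at $\boldsymbol X_1=\boldsymbol y$. Differentiating the product density and using $\int(f-1)=0$, we get
$$\frac d{d\nu}E_\nu\Phi(\bar\xi)=n\int\{f(\boldsymbol y)-1\}\,E_\nu\{\Phi(\bar\xi'+\xi(\boldsymbol y)/n)-\Phi(\bar\xi')\}\,d\boldsymbol y .$$
Here $|\xi|/n\le C/N$, $\int|\xi|\le C$ and $E_\nu|\bar\xi'-\boldsymbol\mu_\nu|\le CN^{-1/2}$. The right side is therefore
$$\nabla\Phi(\boldsymbol\mu_\nu)\cdot\int(f-1)\xi+O(\|f-1\|N^{-1/2}),$$
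and its first term is $\frac d{d\nu}\Phi(\boldsymbol\mu_\nu)$. Integrate over $\nu$ and $dQ$. Under the uniform density, $D[v]=0$ and the law of $\bar\xi$ is the same for all interior $t$. This proves (c). ∎

**LEMMA 4.2.** *(a) For each nonrandom $v$, possibly depending on $n$, with probability tending to one,*
$$\|A[v]-\bar A[v]\|\le C\|v\|\{\log n/(nh)\}^{1/2}.$$

*(b) Let $B$ be a nonrandom integer with $\log n\le B\le nh$. With probability tending to one, simultaneously for all Lipschitz functions $\phi$ on $[0,1]$,*
$$\|A[\phi]-\bar A[\phi]\|\le C\{B/(nh)\}^{1/2}\|\phi\|+C\,\mathrm{Lip}(\phi)/B .$$

*Proof.* Let $\|v\|\le1$ and fix $t$. Deleting the $i$th summand of $\bar\xi$ changes $\Phi(\bar\xi)$ by at most $C/N$. It does so only if $|X_{ij}-t|\le h$, and only on a set of $\boldsymbol x_{-j}$ of volume $CN/(nh)$. So $\widetilde A[v](t)$ differs from a variable that does not involve $\boldsymbol X_i$ by at most $C(nh)^{-1}1\{|X_{ij}-t|\le h\}$.

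The increments of the Doob martingale of $\widetilde A[v](t)$ are thus bounded by $C/(nh)$, and their conditional variances sum to at most $C/(nh)$. The martingale Bernstein inequality (Freedman, 1975) gives
$$P\{|\widetilde A[v](t)-\bar A[v](t)|>y\}\le2\exp\{-c\,nh\,y^2/(1+y)\}.$$
Both functions are Lipschitz in $t$ with constant at most $Cn^2$. A union bound over a grid of mesh $n^{-4}$ proves (a).

For (b), divide $[0,1]$ into $B$ equal cells. Extend the union bound to the $2^B$ functions that equal $\pm1$ on each cell, taking $y$ to be a large multiple of $\{B/(nh)\}^{1/2}$. Every $\phi$ lies within $\mathrm{Lip}(\phi)/B$ of $\|\phi\|$ times a convex combination of these functions. Linearity and boundedness of the operators complete the proof. ∎

**LEMMA 4.3.** *(a) $\zeta_j(t_n)=O_p\{h^s+(nh)^{-1/2}\}$.*

*(b) For a fixed law with continuous $\sigma^2$ and a fixed $t\in(0,1)$,*
$$\zeta_j(t)=h^sb_j^c(t)+(nh)^{-1/2}Z_n+o_p(h^s),\qquad Z_n\xrightarrow{d}\mathcal N(0,V_j(t)).$$

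*(c) If $h\asymp n^{-1/(2s+1)}$, then $\|\zeta_j\|=O_p(h^s\sqrt{\log n})$ and $\mathrm{Lip}\,\zeta_j=O_p(1/h)$.*

*Proof.* Put $\psi=\sum_iw_im_j(X_{ij})-m_j$. Then
$$\zeta_j=\mathcal C\sum_iw_i\varepsilon_i+\mathcal C\psi-n^{-1}\sum_im_j(X_{ij}).$$
The last term is $O_p(n^{-1/2})$. So is the centering constant in the first term, because (4.1) gives $|n^{-1}\sum_lw_i(X_{lj})|\le C/n$. Polynomial reproduction gives $\|\psi\|\le Ch^s$, and (4.1) gives $\sum_iw_i^2\le C/(nh)$. This proves (a).

For (b), the local moments on $\Omega_n$ give $\sum_iW_iU_{ij}^s=\int u^sK^*+o(1)$ for interior $t$. Hence $\psi=h^s\{b_j+o(1)\}$ uniformly over interior $t$. The fraction of the $X_{ij}$ that are not interior is $O_p(h)$, so $\mathcal C\psi(t)=h^s\{b_j^c(t)+o_p(1)\}$.

Next, consider the observations in the slab whose other coordinates are at least $2h_r$ from the boundary. Uniformly over these,
$$nh\,w_i(t)=K^*(U_{ij})\,q_{-j}(\boldsymbol X_{i,-j})/f(t,\boldsymbol X_{i,-j})+o(1).$$
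The other observations in the slab number $o_p(nh)$. Hence $nh\sum_iw_i^2(t)\sigma^2(\boldsymbol X_i)\to V_j(t)$ in probability. Since $\sum_i|w_i|^3\le C(nh)^{-2}$, Lyapunov's theorem, applied conditionally on the design, proves (b).

For (c), apply Chebyshev's inequality on $O(1/h)$ slabs. As $nh^2\to\infty$, this gives
$$\sup_t\sum_i|\varepsilon_i|1\{|X_{ij}-t|\le2h\}=O_p(nh).\tag{4.6}$$
The Lipschitz bound follows from (4.1). For the supremum, truncate the errors at $n^{0.35}$. By (A6), this changes none of them with probability tending to one, and shifts their conditional means by $O(n^{-0.7})$. Since $nh\ge cn^{4/5}$, Bernstein's inequality on a fine grid gives $\|\sum_iw_i\varepsilon_i\|=O_p\{(\log n/(nh))^{1/2}\}$. ∎

### 4.3. Proof of Theorem 3.1 and Corollary 3.1

By Lemmas 4.1 and 4.2, the sum in (4.5) is uniformly
$$O_p\big[g^s\{\bar h^{\beta_*}+N^{-1}+(\log n/(nh))^{1/2}\}\big].$$
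We have $g^s\bar h^{\beta_*}\le g^{s+\beta_*}+h^s$, and the last term is $o\{(nh)^{-1/2}\}$. Lemma 4.3(a) now gives the upper bound.

For the lower bounds, take $j=1$. After relabelling, we may take $g=h_2$, the other $h_r$, $r\neq1$, being $O(g)$. Each term in the list
$$(nh)^{-1/2},\qquad h^s,\qquad g^s/N,\qquad g^{s+\beta_*}$$
has the order of a power of $n$. Select the first one of maximal order, omitting $g^s/N$ from the list when proving the assertion for arbitrary kernels. It suffices to produce an error of the selected order with probability bounded away from zero.

In Cases 2–5 we take $\varepsilon=0$ and compare the errors at two points, which eliminates the centering. In these cases the fluctuation in Lemma 4.2(a), multiplied by $g^s$, is negligible. Components that are not mentioned are zero, and $\eta>0$ is a small constant.

*Case 1: $(nh)^{-1/2}$.* Take $f=1$ and independent $\mathcal N(0,\eta^2)$ errors. The weights $w_i(1/2)$ sum to one, and at most $Cnh$ of them are nonzero. So $\sum_iw_i^2(1/2)\ge c/(nh)$, while the centering constant is $O_p(n^{-1/2})$.

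*Case 2: $h^s$.* Take $f=1$ and $m_1(t)=\eta\{t^{s+1}-1/(s+2)\}$. By (3.1), $b_1(1/3)\ne b_1(2/3)$, and the expansion of $\psi$ in Lemma 4.3 gives the claim.

*Case 3: $g^s/N$, with $\kappa\ne0$.* Take $f=1+\eta(x_1-1/2)$ and $m_2(y)=\eta\{y^s-1/(s+1)\}$. Then $\zeta_1=0$ and $D[v_2]=0$. By Lemma 4.1(a) and (4.4), at each fixed $t\in(0,1)$,
$$\bar A[v_2](t)=-\frac{\eta\kappa+o(1)}{N\{1+\eta(t-1/2)\}}.$$
Compare $t=1/3$ with $t=2/3$.

*Case 4: $g^{s+\beta}$, with $\beta\le2$.* Here $h=o(g)$. For $\omega>0$, let
$$\Gamma=\tfrac12\,\mathrm{Re}\int K^*(u)\,e^{-i\omega u}\{(I-\Pi)e^{i\omega\cdot}\}(u)\,du ,$$
where $\Pi$ is the projection at interior points. As $\omega\to\infty$, the Riemann–Lebesgue lemma gives $\Pi e^{i\omega\cdot}\to0$, and hence $\Gamma\to1/2$. Fix $\omega$ with $\Gamma>0$, and choose $\lambda\in2\pi\mathbb N$ with $\lambda g\to\omega$. Take
$$f(\boldsymbol x)=1+\eta g^\beta\cos(\lambda x_1)\cos(\lambda x_2),\qquad m_2(y)=\eta g^s\cos(\lambda y).\tag{4.7}$$
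The marginals are uniform, and the law belongs to $\mathcal P(\beta)$ for small $\eta$. Since $\lambda h\to0$,
$$\delta_x(\boldsymbol u)=\eta g^\beta\cos(\lambda t)\{\cos(\lambda x_2+\omega u_2)-\cos(\lambda x_2)\}+o(g^\beta).$$

Apply Lemma 4.1(b) to $v=\cos(\lambda\cdot)$. The part of $\delta_x$ that is constant in $\boldsymbol u$ contributes zero by (4.3). For interior $x_2$,
$$\int K^*(u)\,e_x(u)\cos(\lambda x_2+\omega u)\,du=\Gamma+\mathrm{Re}(c'e^{2i\lambda x_2})+o(1),$$
where $c'$ is a constant. The oscillating term tends to zero after integration against $q_2$, and the non-interior $x_2$ are negligible. By Lemma 4.1(c), uniformly over interior $t$,
$$\bar A[\cos(\lambda\cdot)](t)=\text{const}+\eta g^\beta\{\Gamma\cos(\lambda t)+o(1)\}.\tag{4.8}$$
Note that this holds however slowly $N$ grows under (A3). The error of $\widehat m_1$ is $\eta g^s\mathcal CA[\cos(\lambda\cdot)]$. Compare two points near $1/2$ at which $\cos(\lambda t)=\pm1$.

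*Case 5: $g^{s+2}$, with $\beta>2$.* Here $h=o(g)$ and $1/N=o(g^2)$. Choose $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=0$ and $\int q_2(\varphi'')^2\ne0$. Take $f=1+\eta x_1\varphi(x_2)$ and a centered $m_2$ with $m_2^{(s)}=\eta\varphi''$. Then $\|v_2\|\le C\eta$ and $\|\delta\|\le C\eta g$, and $v_2$ vanishes for $x_2$ near the boundary. Also
$$\delta_x(\boldsymbol u)=(\text{linear in }\boldsymbol u)+\frac{\eta g^2t\,\varphi''(x_2)u_2^2}{2f(\boldsymbol x)}+o(g^2).$$
As in Lemma 4.1(b), the linear part contributes zero. By (4.4),
$$D[v_2](t)=g^2\Big\{\frac{\eta^2t}{2\,s!}\int u^2\pi_sK^*\int q_2(\varphi'')^2+O(\eta^3)+o(1)\Big\}.$$
By (3.1), for small $\eta$ the values at $1/3$ and $2/3$ differ by at least $cg^2$. Lemma 4.1(a) completes the proof of the theorem.

We turn to the corollary. Suppose that $\rho_n=O(n^{-\tau})$, and let $\gamma=\min_{r\ne j}\gamma_r$. Since $N\le nhg^{d-1}$,
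$$\gamma_j\ge\tau/s,\qquad 1-\gamma_j\ge2\tau,\qquad \gamma\ge\tau/(s+\beta_*),\qquad 1-\gamma_j-(d-1-s)\gamma\ge\tau .$$
The first two inequalities give $1/\tau\ge1/s+2$. If $d-1\ge s$, the first, third and fourth give $1/\tau\ge1/s+(d-1+\beta_*)/(s+\beta_*)$. If $d-1<s$, this second bound is weaker than the first.

Conversely, with $\tau$ as in part (ii), take $h=n^{-\tau/s}$ and $h_r=g=n^{-\tau/(s+\beta_*)}$. Then $N\ge g^{-\beta_*}$, so (A3) holds and $\rho_n\asymp n^{-\tau}$. This proves part (ii). It also proves sufficiency in part (i), since the upper bound holds for every kernel.

For necessity in part (i), the last assertion of the theorem forces $\gamma_j=1/(2s+1)$ and $\gamma\ge s/\{(2s+1)(s+1)\}$. Then (A3) gives $d-1<2s+2$, that is, $d\le2p+4$. ∎

### 4.4. Proof of Theorem 3.2

By (4.5) and Lemmas 4.2(a) and 4.3(b), it remains to evaluate $g^s\sum_r\mathcal C\bar A[v_r](t)$. We have $a_0(v_r)=0$. By Lemma 4.1(a) and (4.4),
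$$\sum_{r\ne j}\{\bar A[v_r]-D[v_r]\}=N^{-1}\{c_j+o(1)\}$$
uniformly over interior points. Elsewhere this sum is $O(1/N)$. After multiplication by $g^s$ and centering, it equals $(g^s/N)c_j^c(t)+o_p(h^s)$.

We claim that $g^sD[v_r](t)=o(h^s)$ for every $t$. The condition $g^{s+1}=O(h^s)$ implies $g^sh=o(h^s)$ and $g^s\bar h^2=o(h^s)$. In Lemma 4.1(b), we may therefore drop the remainder and set $u_j=0$ in $\delta_x$.

By Rademacher's theorem, $f(t,\cdot)$ is differentiable almost everywhere. At each interior point of differentiability, $\delta_x$ is a linear function plus $o(g)$, and the linear part contributes zero by (4.3). Dominated convergence gives a contribution $o(g^{s+1})$, which proves the claim.

The function $g^sh^{-s}D[v_r]$ is nonrandom and uniformly bounded. By dominated convergence again, its average over the $X_{ij}$ is $o_p(1)$. ∎

### 4.5. Proof of Theorem 3.3

Write $A_{jr}$ for the operator $A$, to show the two indices. For $\boldsymbol\phi=(\phi_1,\dots,\phi_d)$, define
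$$(\mathbf S\boldsymbol\phi)_j=\sum_{r\ne j}\mathcal CA_{jr}[\phi_r].$$
Norms of such vectors are maxima over the components. We work on the intersection of the events $\Omega_n$ for the $d$ pilots. There $\mathbf S$ annihilates constants, is bounded by (4.2), and satisfies $\|\mathbf S\boldsymbol\phi\|\le\mathrm{osc}\,\mathbf S\boldsymbol\phi$.

Let $\boldsymbol m=(m_1,\dots,m_d)$. By (2.3) and (4.5),
$$\widehat{\boldsymbol m}^{[k]}=\widehat{\boldsymbol m}^{[1]}-\mathbf S\widehat{\boldsymbol m}^{[k-1]},\qquad \widehat{\boldsymbol m}^{[1]}=\boldsymbol m+\boldsymbol\zeta+\mathbf S\boldsymbol m .$$
Hence
$$\widehat{\boldsymbol m}^{[k]}-\boldsymbol m=\sum_{l=0}^{k-1}(-\mathbf S)^l\boldsymbol\zeta-(-\mathbf S)^k\boldsymbol m .\tag{4.9}$$

Put $\theta=(nh^2)^{-1/4}\asymp h^{(2s-1)/4}$. Lemma 4.2(b) with $B=\lceil\sqrt n\rceil$ shows that, with probability tending to one, for all Lipschitz $\phi$ and all $j\neq r$,
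$$\|A_{jr}[\phi]-\bar A_{jr}[\phi]\|\le C\theta\|\phi\|+C\theta^2h\,\mathrm{Lip}\,\phi .\tag{4.10}$$
Because the bound is simultaneous, it applies to functions computed from the same sample. Since $(2s-1)/4>s/(s+1)$ for $s\ge2$,
$$g\ge ch^{s/(s+1)}\quad\text{implies}\quad\theta=o(g)\ \text{ and }\ h=o(g).\tag{4.11}$$

*Part (i).* Here $N\asymp1/g$ and $g\asymp h^{2s/d}$, so (4.11) applies. Lemma 4.1 gives $\mathrm{osc}\,\bar A_{jr}[\phi]\le Cg\|\phi\|$. Subtracting a constant from each $\phi_r$ and using (4.10) and (4.2), we get
$$\mathrm{osc}\,\mathbf S\boldsymbol\phi\le Cg\,\mathrm{osc}\,\boldsymbol\phi+Cg^2h\,\mathrm{Lip}\,\boldsymbol\phi,\qquad h\,\mathrm{Lip}\,\mathbf S\boldsymbol\phi\le C\,\mathrm{osc}\,\boldsymbol\phi .\tag{4.12}$$

Recall that $(\mathbf S\boldsymbol m)_j=g^s\sum_{r\neq j}\mathcal CA_{jr}[v_r]$. By Lemmas 4.1 and 4.2(a) and by (4.2), we have $\mathrm{osc}\,\mathbf S\boldsymbol m\le Cg^{s+1}$ and $h\,\mathrm{Lip}\,\mathbf S\boldsymbol m\le Cg^s$. Induction with (4.12) gives, for $1\le l\le k$ and with probability tending to one,
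$$\mathrm{osc}\,\mathbf S^l\boldsymbol m\le Cg^{s+l},\qquad h\,\mathrm{Lip}\,\mathbf S^l\boldsymbol m\le Cg^{s+l-1}.$$

Next, use Lemma 4.2(b) with $B=\lceil nh^{3/2}\rceil$, together with Lemma 4.3(c). This gives
$$\|\mathbf S\boldsymbol\zeta\|=O_p\{(g+h^{1/4})h^s\sqrt{\log n}+h^{2s-3/2}\}=o_p(h^s).$$
The same bound holds for higher powers of $\mathbf S$, since $\mathbf S$ is bounded. So (4.9) becomes
$$\widehat m_j^{[k]}-m_j=\zeta_j+O_p(g^{s+k})+o_p(h^s).$$
As $g^{s+k}\asymp h^{2s(s+k)/d}$, part (i) follows from Lemma 4.3(a) and (b).

*Part (ii).* By (A3), $g^{d-1}/h^{2s}\to\infty$. Since $d-1\ge2(s+k)$, we have $h^s=o(g^{s+k})$, and (4.11) applies.

Choose a closed interval $J\subset(0,1)$ such that the support of $q$ lies in the interior of $J^d$. For large $n$, all points of $J$ are interior, and $A_{jr}[\phi]$ and $\bar A_{jr}[\phi]$ depend only on the restriction of $\phi$ to $J$. We may therefore take all norms over $J$.

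Take $\varepsilon=0$ and the density in (4.7) with $\beta=1$. Let $r_0,\dots,r_k$ alternate between $1$ and $2$, ending with $r_k=1$. Take $m_{r_0}=\eta g^s\cos(\lambda\cdot)$, and let the other components be zero. We use three facts about the mean operators on $J$.

- By Lemma 4.1(b) and (c), $\mathrm{osc}\,\bar A_{jr}[\phi]\le Cg\|\phi\|$ for all $j\neq r$.
- Formula (4.8) holds for $(j,r)=(1,2)$ and for $(j,r)=(2,1)$.
- For $j\ge3$, $\bar A_{jr}[\phi]$ is constant, because $f$ does not depend on $x_j$.

We claim that for $0\le l\le k$, uniformly on $J$ and on events of probability tending to one,
$$(\mathbf S^l\boldsymbol m)_j=\text{const}+\eta^{l+1}\Gamma^lg^{s+l}\cos(\lambda\cdot)\,1\{j=r_l\}+o(g^{s+l}),\qquad h\,\mathrm{Lip}\,\mathbf S^l\boldsymbol m\le Cg^{s+l-1}.$$
This is clear for $l=0$. Assume it for $l$, and discard the constants, which $\mathbf S$ annihilates. By (4.10), replacing $A_{jr}$ by $\bar A_{jr}$ costs
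$$O(\theta g^{s+l}+\theta^2g^{s+l-1})=o(g^{s+l+1}).$$
By the first fact, the remainder $o(g^{s+l})$ contributes a constant plus $o(g^{s+l+1})$. The other two facts give the new leading term, and (4.2) gives the new Lipschitz bound. This proves the claim.

Since $\varepsilon=0$, the sum in (4.9) is uniformly $O_p(h^s)=o_p(g^{s+k})$. At two points of $J$ with $\cos(\lambda t)=\pm1$, the errors of $\widehat m_1^{[k]}$ therefore differ in absolute value by
$$2\eta^{k+1}\Gamma^kg^{s+k}\{1+o_p(1)\}.$$
This is of larger order than $h^s$. Relabelling the coordinates gives the result for every $j$.

*Part (iii).* Inequalities (4.12) involve only the design, and the identity $\widehat{\boldsymbol m}^{[k]}=\widehat{\boldsymbol m}^{[1]}-\mathbf S\widehat{\boldsymbol m}^{[k-1]}$ does not use additivity. By (4.1), (4.6) and (4.2), each $\widehat{\boldsymbol m}^{[l]}$ has norm $O_p(1)$ and Lipschitz constant $O_p(1/h)$. Hence (4.12) gives
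$$\|\widehat{\boldsymbol m}^{[k]}-\widehat{\boldsymbol m}^{[1]}\|=O_p(g).$$

Let $m$ be the regression function. On $\Omega_n$, uniform continuity gives $\sum_iW_i(\boldsymbol x)m(\boldsymbol X_i)\to m(\boldsymbol x)$ uniformly. The centered noise term is $O_p\{(nh)^{-1/2}\}$, as in Lemma 4.3(a). So $\widehat m_j^{[1]}(t)\to\alpha_j^c(t)$ in probability, and the proof is complete. ∎

## REFERENCES

BOENTE, G. AND MARTÍNEZ, A. (2017). "Marginal integration M-estimators for additive models", *Test*, **26**, 231–260.

BUJA, A., HASTIE, T. AND TIBSHIRANI, R. (1989). "Linear smoothers and additive models (with discussion)", *The Annals of Statistics*, **17**, 453–555.

CATTANEO, M. D., CRUMP, R. K. AND JANSSON, M. (2013). "Generalized jackknife estimators of weighted average derivatives", *Journal of the American Statistical Association*, **108**, 1243–1256.

FAN, J., HÄRDLE, W. AND MAMMEN, E. (1998). "Direct estimation of low-dimensional components in additive models", *The Annals of Statistics*, **26**, 943–971.

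FREEDMAN, D. A. (1975). "On tail probabilities for martingales", *The Annals of Probability*, **3**, 100–118.

HENGARTNER, N. W. AND SPERLICH, S. (2005). "Rate optimal estimation with the integration method in the presence of many covariates", *Journal of Multivariate Analysis*, **95**, 246–272.

HOROWITZ, J. L. AND MAMMEN, E. (2004). "Nonparametric estimation of an additive model with a link function", *The Annals of Statistics*, **32**, 2412–2443.

KONG, E., LINTON, O. AND XIA, Y. (2010). "Uniform Bahadur representation for local polynomial estimates of M-regression and its application to the additive model", *Econometric Theory*, **26**, 1529–1564.

LEE, Y. K. (2004). "On marginal integration method in nonparametric regression", *Journal of the Korean Statistical Society*, **33**, 435–447.

LINTON, O. B. (1997). "Efficient estimation of additive nonparametric regression models", *Biometrika*, **84**, 469–473.

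LINTON, O. B. AND NIELSEN, J. P. (1995). "A kernel method of estimating structured nonparametric regression based on marginal integration", *Biometrika*, **82**, 93–100.

MAMMEN, E., LINTON, O. AND NIELSEN, J. (1999). "The existence and asymptotic properties of a backfitting projection algorithm under weak conditions", *The Annals of Statistics*, **27**, 1443–1490.

SEVERANCE-LOSSIN, E. AND SPERLICH, S. (1999). "Estimation of derivatives for additive separable models", *Statistics*, **33**, 241–265.

TUKEY, J. W. (1977). *Exploratory Data Analysis*, Addison-Wesley, Reading.
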